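# Higher moments for linear regression with the smallest number of responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner sees the input points of a least squares problem in $\mathbb R^d$ and may request a few of the hidden responses. Dereziński and Warmuth showed that $d$ responses are necessary and sufficient to bound the expected loss by a multiple of the optimum loss. We determine what it takes to extend their guarantee to the $p$-th moment of the loss. Exactly $(d+1)\lceil p\rceil-1$ responses are needed if requests may depend on earlier answers, and exactly $(2\lceil p\rceil-1)d$ if they may not. At the first threshold every learner pays their factor $d+1$, and volume sampling attains this factor asymptotically. For fixed $p>1$, only $O(\log^2 d)$ further responses reduce the factor to an absolute constant. This last result rests on a new splitting lemma for frames.

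## 1 Introduction

The question already arises in one dimension. Draw an index $i$ with probability proportional to $x_i^2$ and predict with the slope $y_i/x_i$. The expected square loss is at most twice the optimum. However, one rare outlier can make the second moment of the loss ratio arbitrarily large. A second response does not help, because the learner cannot tell which of two conflicting slopes to trust. Three responses suffice, by taking the median slope. We show that in dimension $d$ the right number is $2d+1$.

Let $X\in\mathbb R^{n\times d}$ have rank $d$ and rows $x_i^\top$. Let $L(w)=\|Xw-y\|^2$, with minimizer $w^*$ and minimum $L^*$. A randomized learner knows $X$, reads at most $s$ entries of $y$, and outputs $\hat w$. For $p>0$, let $c_p(d,s)$ be the infimum of those $c$ for which every such $X$, with any $n$, has a learner satisfying
$$\mathbb E\big[L(\hat w)^p\big]^{1/p}\le c\,L^*\qquad\text{for all }y. \tag{1.1}$$
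Define $c_p^{\rm na}(d,s)$ in the same way for *non-adaptive* learners, whose requests do not depend on $y$. Dereziński and Warmuth [3] proved that $c_1(d,d-1)=\infty$ and $c_1(d,d)=d+1$. Throughout, $q=\lceil p\rceil$.

**The smallest number of responses.** We prove that
$$c_p(d,s)<\infty\iff s\ge(d+1)q-1,\qquad c_p^{\rm na}(d,s)<\infty\iff s\ge(2q-1)d .$$
Thus even $2d$ responses give no control of any moment above the first. Unbiased estimators never give such control, for any budget independent of $n$.

**The factor near the threshold.** For each integer $q\ge2$, the factor falls from infinite to constant within a narrow window.

| responses $s$ | $c_q(d,s)$ |
|---|---|
| at most $(d+1)q-2$ | $\infty$ |
| $(d+1)q-1$ | between $d+1$ and $d+O_q(\sqrt d)$ |
| $(d+1)q$ | $O(d^{\,1-1/(2q)})$ |
| $qd+O(q^2+q\log^2 d)$ | $O(1)$ |

**Related work.** Most work after [3] concerns expected loss or a fixed failure probability. A factor $1+\epsilon$ is attainable with $O(d/\epsilon)$ responses [1], and by an unbiased estimator with $O(d\log d+d/\epsilon)$ responses [4]. Any constant oversampling ratio above one gives a constant factor in expectation [5]. Epperly [6] revisits the optimality of $d+1$ and points to the need for concentration bounds for volume sampling. Rhee, Byun and Seo [17] study the covariance of the volume sampled weight vector.

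Musco et al. [13] show that solving one reweighted subproblem has a polynomial dependence on the failure probability, and they remove it by boosting. They also remark that adaptivity appears to be of limited use. Combining [5] with the majority rule of Nemirovski and Yudin [14, 10] gives a constant $q$-th moment from about $2qd$ responses. Our non-adaptive upper bound is an application of that rule.

Our lower bounds reduce to search with lies. A count of the same form as $(d+1)q-1$ is known for finding a maximum with faulty comparisons [16]. Section 4 builds on the solution of the Kadison–Singer problem [12, 11], on repeated halving [15, 2], and on the maximum volume principle [8]. To our knowledge, the exact thresholds, the factors in the table and the splitting lemma are new.

**Outline of the paper.** Section 2 develops the sampling tools. Section 3 determines the thresholds and the factor paid there. Section 4 removes the dimension from the factor, and Section 5 lists open problems.

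## 2 Volume sampling and merging

In all upper bounds we change basis so that $X^\top X=I$. Then $L(w)=L^*+\|w-w^*\|^2$. Our learners are exact when $L^*=0$ and commute with scaling $y$, so we assume $L^*=1$ when analyzing them. The letter $C$ denotes absolute constants that may change from line to line.

### 2.1 Expectation formulas

For an affine subspace $\mathcal A$ of dimension $j$, let $\Pi$ be the orthogonal projection onto its direction space. Let $m$ minimize $L$ on $\mathcal A$, and put $\alpha(\mathcal A)=L(m)$. If $j\ge1$, a *sampling step* draws $i$ with probability $\|\Pi x_i\|^2/j$, reads $y_i$, and replaces $\mathcal A$ by $\{w\in\mathcal A:x_i^\top w=y_i\}$.

**Lemma 2.1.** If sampling steps reduce $\mathcal A$ to a subspace $\mathcal A'$ of fixed dimension $j'$, then
$$\mathbb E\,m'=m,\qquad \mathbb E\,\alpha(\mathcal A')\le\frac{j+1}{j'+1}\,\alpha(\mathcal A),\qquad \mathbb E\,\Pi'=\frac{j'}{j}\,\Pi .$$

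**Proof.** It suffices to treat one step. With $r=y-Xm$,
$$m'=m+\frac{r_i\,\Pi x_i}{\|\Pi x_i\|^2},\qquad L(m')=L(m)+\frac{r_i^2}{\|\Pi x_i\|^2},\qquad \Pi'=\Pi-\frac{\Pi x_ix_i^\top\Pi}{\|\Pi x_i\|^2}.$$
Average over $i$, using $\Pi X^\top r=0$ and $X^\top X=I$. ∎

Running $d$ steps from $\mathbb R^d$ reads a set $S$ with probability $\det(X_S)^2$, which is volume sampling [9]. The resulting point $w(S)$ satisfies
$$\mathbb E\,w(S)=w^*,\qquad \mathbb E\,L(w(S))\le d+1,\qquad \mathbb E\,\langle v,w(S)-w^*\rangle^2\le\|v\|^2 . \tag{2.1}$$
The first two formulas are those of [3] and follow from the lemma. The third goes back to [7]. To prove it, rotate and scale so that $v=e_1$, and let $\tilde X$ be $X$ with its first column replaced by $y-Xw^*$. By Cramer's rule and Cauchy–Binet, the expectation is at most $\sum_S\det(\tilde X_S)^2=\det(\tilde X^\top\tilde X)=1$.

### 2.2 Merging candidates

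The following operation shortens a list of weight vectors at the cost of one response.

> **Merge.** Take a pair $a,b$ of list entries at maximum distance. Apply one sampling step to the line through them, obtaining a point $z$. Replace $a$ and $b$ by the point $c$ of the segment $[a,b]$ closest to $z$. If $a=b$, put $c=z=a$.

The *coherence* $\gamma$ of a list is the largest absolute cosine between the residuals $Xw-y$ of two different entries.

**Lemma 2.2.** Merge a fixed list until one point $\hat w$ remains.

(a) If the list has $q$ or $q+1$ entries, then $\mathbb E\,L(\hat w)^q$ is at most $36^q$ times the product of its $q$ smallest losses.

(b) If the list is $w_1,\dots,w_q$, then $\mathbb E\,L(\hat w)^q\le(1+C_q\gamma)\prod_kL(w_k)$, where $C_q$ depends only on $q$.

**Proof.** For a list of length $k$ with largest loss $\Lambda$, define
$$\Phi=\Lambda^{q-k}\prod_{w\text{ in the list}}L(w).$$
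Initially $\Phi$ is the product in the statement, and finally it is $L(\hat w)^q$.

Consider one merge. Write $L_a$ for $L(a)$, and label the pair so that $L_a\le L_b$. If $u$ is the unit direction of the line, then $\|z-a\|=|y_i-x_i^\top a|/|x_i^\top u|$, where $i$ has probability $(x_i^\top u)^2$. Hence
$$\mathbb E\|c-a\|^2\le\mathbb E\|z-a\|^2\le L_a,\qquad\text{and so}\qquad \mathbb E\,L_c\le4L_a. \tag{2.2}$$
Since $a,b$ are a farthest pair, $\sqrt\Lambda\le\sqrt{L_a}+\|a-b\|\le3\sqrt{L_b}$. By convexity, the new largest loss satisfies $\Lambda'\le\Lambda$. For $k\le q+1$ we get $\Phi'/\Phi\le\Lambda L_c/(L_aL_b)$, which has expectation at most $36$. This proves (a).

For $k\le q$ we have the stronger bound $\Phi'/\Phi\le\Lambda'L_c/(L_aL_b)$. Suppose first that $\gamma\le1/2$. Any two entries $e,f$ satisfy
$$(1-\gamma)(L_e+L_f)\le\|e-f\|^2\le(1+\gamma)(L_e+L_f).$$
For an entry $e$ other than $a,b$, the inequality $\|e-b\|\le\|a-b\|$ therefore gives $L_e\le L_a+8\gamma L_b$.

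Write $c=(1-\theta)a+\theta b$ and $M=(1-\theta^2)L_a+\theta^2L_b\in[L_a,L_b]$. Then $L_c\le(1+\gamma)M$ and $\Lambda'\le M+8\gamma L_b$. By (2.2), $\mathbb E\,\theta^2\le L_a/((1-\gamma)(L_a+L_b))$. Convexity of the square now gives
$$\mathbb E\,M^2\le L_a^2+(L_b^2-L_a^2)\,\mathbb E\,\theta^2\le\frac{L_aL_b}{1-\gamma}.$$
It follows that
$$\mathbb E[\Lambda'L_c]\le(1+\gamma)\,\mathbb E\,M^2+8\gamma L_b\,\mathbb E\,L_c\le(1+36\gamma)L_aL_b .$$
Moreover, $L_c\ge\frac14\big((1-\theta)\sqrt{L_a}+\theta\sqrt{L_b}\big)^2$, so the new coherence is at most $2\gamma$.

If $\gamma>1/2$, the coherence bound is trivial and we use the factor $36$. In both cases $\mathbb E\,\Phi'\le(1+72\gamma)\Phi$ and $\gamma'\le2\gamma$. Iterating $q-1$ times proves (b). ∎

**Corollary 2.3.** Given points $w_1,\dots,w_k$, at most $4qk$ responses suffice to find $\hat w$ with $\mathbb E[L(\hat w)^q]^{1/q}\le180\min_iL(w_i)$.

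**Proof.** In any $j$-dimensional least squares problem, $4j$ responses suffice for an expected loss of at most $5$ times the optimum. This is [5, Theorem 1.1, bound (2) with $\kappa=0$], or Lemma 2.1 if $j=1$. Apply it $q$ times independently to the affine hull of the points, and merge the results. ∎

## 3 Moment bounds with the smallest number of responses

**Theorem 3.1.** Let $d\ge1$, $p>0$ and $q=\lceil p\rceil$. Then $c_p(d,s)$ is finite if and only if $s\ge(d+1)q-1$. Also, $c_p^{\rm na}(d,s)$ is finite if and only if $s\ge(2q-1)d$. At either threshold the factor is at most $36(d+1)$.

The adaptive learner simply merges $q$ independent volume sampled solutions. Its factor is asymptotically optimal.

**Theorem 3.2.** At the adaptive threshold,
$$d+1\;\le\;c_p\big(d,(d+1)q-1\big)\;\le\;d+O_q(\sqrt d).$$
For $q\ge2$, one more response gives $c_p(d,(d+1)q)\le51\,(d+1)^{1-1/(2q)}$.

The lower bound is not caused by a rare event. In our example the loss ratio of every admissible learner tends to $d+1$ in probability.

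### 3.1 Lower bounds

The main observation is that a bounded $p$-th moment forces the learner to correct $q-1$ wrong answers.

Let $X_N$ consist of $N$ copies of each row of a fixed matrix $X_1$ of rank $d$. The copies of one row form a *group*. Suppose that for every $N$ we have a learner for $X_N$ satisfying (1.1), with $s$ and $c$ independent of $N$. We may assume that it never requests an index twice.

Fix its random seed $\omega$. A string $\sigma$ of $s$ answers then determines its requests and its output $\hat w(\omega,\sigma)$. We say that $v$ *explains* this run if at most $q-1$ of the answers used differ from the corresponding predictions $x_i^\top v$.

**Lemma 3.3.** Fix finite sets $Y\subset\mathbb R$ and $W\subset\mathbb R^d$, and $\eta>0$. With probability tending to one as $N\to\infty$, the seed has the following property. For every $\sigma\in Y^s$ and every $v\in W$ that explains the run, $\|\hat w(\omega,\sigma)-v\|\le\eta$.

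**Proof.** Fix $\sigma$ and $v$, and let $E$ be the set of seeds for which $v$ explains the run. Draw the responses independently. With probability $1/N$ let $y_i$ be uniform on $Y$, and otherwise let $y_i=x_i^\top v$.

The loss $L(v)$ is at most a constant times a binomial variable of bounded mean, so $\mathbb E\,L(v)^p=O(1)$. We also have $L^*\le L(v)$ and
$$N\|X_1(\hat w-v)\|^2\le2L(\hat w)+2L(v).$$
Thus (1.1) implies $\mathbb E\|\hat w-v\|^{2p}=O(N^{-p})$.

For each $\omega\in E$ and $N\ge2$, the answers follow $\sigma$ with probability at least $2^{-s}(|Y|N)^{-(q-1)}$. Therefore
$$\mathbb E_\omega\big[\mathbf 1_E\,\|\hat w(\omega,\sigma)-v\|^{2p}\big]=O(N^{q-1-p})\longrightarrow0 .$$
Markov's inequality and a union bound over the finitely many pairs $(\sigma,v)$ finish the proof. ∎

**Proof of the lower bounds in Theorem 3.1.** Take $X_1=I$, $Y=\{0,1\}$, $W=\{0,e_1,\dots,e_d\}$ and $\eta=1/3$. For a contradiction, it suffices to find for every seed a run explained both by $0$ and by some $e_j$.

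If the learner is non-adaptive and $s<(2q-1)d$, some group $j$ receives at most $2q-2$ requests. Answer half of these, rounded down, with $1$. Answer all other requests with $0$.

Now let the learner be adaptive, with $s\le(d+1)q-2$. Answer $0$ until a request arrives after which every group would have been requested at least $q$ times. If no such request arrives, some group $j$ receives at most $q-1$ requests, and both $0$ and $e_j$ explain the run.

Otherwise, let $j$ be the group of that request. Answer it and all later requests according to $e_j$. Exactly $q-1$ earlier answers disagree with $e_j$. At least $dq-1$ requests came earlier, so at most $q-1$ answers disagree with $0$. ∎

**Proof of the lower bound in Theorem 3.2.** We repeat the rows of the example in [3]. Let the rows of $X_1$ be the $d+1$ vertices of a simplex, summing to zero, and let all responses equal $1$. Then $w^*=0$ and $L^*=N(d+1)$.

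Let $v_j$ predict $1$ on every group except group $j$. There it predicts $-d$, so $L(v_j)=(d+1)L^*$. With $(d+1)q-1$ requests, some group $j$ receives at most $q-1$ of them, and so $v_j$ explains the run. By Lemma 3.3, the distance from $\hat w$ to $\{v_1,\dots,v_{d+1}\}$ tends to zero in probability. Hence $L(\hat w)/L^*\to d+1$ in probability, and $c\ge d+1$. ∎

The next proposition shows that averaging volume sampled solutions, as in [3], cannot replace merging.

**Proposition 3.4.** If $p>1$, unbiased learners cannot satisfy (1.1) with $s$ and $c$ independent of $n$.

**Proof.** Take $X_1=I$. On $y=0$ the learner must output $0$, and it reads some row of the first group with probability at most $s/N$. Change the response of that row to $1$. Now $L^*\le1$ and $\mathbb E\,\hat w_1=1/N$, while $\hat w_1\ne0$ with probability at most $s/N$. Hölder's inequality gives $\mathbb E(N\hat w_1^2)^p\ge N^{p-1}s^{1-2p}\to\infty$. Since $N\hat w_1^2\le2L(\hat w)+2$, this contradicts (1.1). ∎

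### 3.2 Upper bounds

By Jensen's inequality it suffices to take $p=q$. Let $w_1,w_2,\dots$ be independent volume sampled solutions, with losses $L_k$ and residuals $\rho_k=Xw_k-y$.

**Proof of the upper bounds in Theorem 3.1.** Merging $w_1,\dots,w_q$ uses $qd+q-1$ responses in total. Lemma 2.2(a) and (2.1) give the factor $36(d+1)$.

The non-adaptive learner takes $2q-1$ solutions. It outputs the center of a smallest ball that is centered at one of them and contains $q$ of them. Let $R^2$ be the $q$-th smallest loss. The best $q$ solutions are within $2R$ of each other, so the chosen ball has radius at most $2R$. It must contain one of these $q$ solutions, so $L(\hat w)\le9R^2$. Finally, $R^{2q}$ is at most the product of the $q$ largest losses. Hence $\mathbb E\,R^{2q}\le\binom{2q-1}{q}(d+1)^q\le(4(d+1))^q$. ∎

**Proof of the upper bounds in Theorem 3.2.** For $k\ne l$, (2.1) gives
$$\mathbb E\langle\rho_k,\rho_l\rangle^2=\mathbb E\big(1+\langle w_k-w^*,w_l-w^*\rangle\big)^2\le d+1 .$$
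Bound the coherence by the sum of the absolute cosines and apply Cauchy–Schwarz:
$$\mathbb E\Big[\gamma\prod_{k\le q}L_k\Big]\le(d+1)^{q-2}\sum_{k<l}\mathbb E\Big[|\langle\rho_k,\rho_l\rangle|\sqrt{L_kL_l}\Big]\le\binom q2(d+1)^{q-1/2}.$$
Lemma 2.2(b) now yields $\mathbb E\,L(\hat w)^q\le(d+1)^q\big(1+O_q(d^{-1/2})\big)$, which is the first claim.

For the second claim, let $\mathcal A$ be the subspace of dimension $j=\lfloor\sqrt d\rfloor$ reached while sampling $w_2$. Add the orthogonal projection of $w_1$ onto $\mathcal A$ to the list. Its loss is $\alpha+\beta$, where $\alpha=\alpha(\mathcal A)$ and $\beta=\|\Pi(w_1-w^*)\|^2$. The product of the $q$ smallest losses is at most
$$(\alpha+\beta)\min(L_1,L_2)\prod_{k=3}^qL_k\le(\alpha L_1+\beta L_2)\prod_{k=3}^qL_k .$$
Here $\alpha$ is independent of $L_1$ and has mean at most $(d+1)/(j+1)$. Given the whole second sample, $\beta$ has mean at most $j$ by (2.1). So the product has mean at most $2(d+1)^{q-1/2}$. Merging the longer list costs one more response, and Lemma 2.2(a) applies. ∎

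## 4 Removing the dimension from the factor

**Theorem 4.1.** There is an absolute constant $C$ such that for all $d\ge1$ and all integers $q\ge2$,
$$s\ge qd+Cq\,(q+\ln^2d)\quad\Longrightarrow\quad c_q(d,s)\le C .$$

The statement is false for $q=1$. To see this, let $d=(2k+1)b$ and let $X$ be block diagonal, with $2k+1$ simplices of dimension $b$ as its blocks. Draw $w^*$ from a Gaussian whose variance tends to infinity. In each block, let the residual be a standard Gaussian multiple of the unit constant vector. Then $\mathbb E\,L^*=2k+1$, and the posterior covariance depends only on which rows were read. In the limit, a block with one unread row contributes $b$ to the posterior variance of $Xw^*$, and a block with more contributes infinity. With $d+k$ responses at least $k+1$ rows are unread, so $c_1(d,d+k)\ge d/(4k+2)$.

Consequently, merging $q$ separate constant factor estimators would cost $qd+\Omega(d)$ responses. We instead use one such estimator and place its rows inside two of the $q$ samples of size $d$.

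### 4.1 Gaining one moment

**Lemma 4.2.** Given an affine subspace $\mathcal A$ and a point $w$, at most $\dim\mathcal A+C\ln^2(2d)$ responses suffice to find $w'$ with
$$\mathbb E\,L(w')^m\le C\,L(w)^m\quad(m=1,2,3),\qquad \mathbb E\,L(w')^m\le C\,\alpha(\mathcal A)\,L(w)^{m-1}\quad(m=2,3).$$

**Proof.** Run sampling steps from $\mathcal A$ down to a point. Put $H=\ln d+2$, and record the subspaces $\mathcal A_0,\dots,\mathcal A_K$ of dimensions
$$j_0=\dim\mathcal A,\qquad j_{k+1}=j_k-\lceil j_k/H\rceil,\qquad j_K=0 .$$
Then $K\le H^2$. The numbers $\epsilon_k=\frac{j_k+1}{j_{k+1}+1}-1$ are at most $2/H+2/j_k$, so $\sum_k\epsilon_k^2\le C$.

The projection $w_k$ of $w$ onto $\mathcal A_k$ has loss $\alpha_k+\beta_k$, where
$$\alpha_k=\alpha(\mathcal A_k),\qquad\beta_k=\|\Pi_k(w-w^*)\|^2 .$$
The $\alpha_k$ are nondecreasing. The $\beta_k$ are nonincreasing, with $\beta_0\le L(w)$ and $\beta_K=0$. Writing $\mathbb E_k$ for expectation given the history up to $\mathcal A_k$, Lemma 2.1 gives
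$$\mathbb E_k\,\alpha_{k+1}\le(1+\epsilon_k)\alpha_k,\qquad \mathbb E_k\,\beta_{k+1}\le\beta_k/(1+\epsilon_k).$$

We claim that whenever $\alpha_k<\beta_k$,
$$\mathbb E_k\min_{l\ge k}L(w_l)^2\le6\,\alpha_k(2\beta_k-\alpha_k)\prod_{k\le l<K}(1+\epsilon_l^2). \tag{4.1}$$
This is vacuous for $k=K$, and we proceed by backward induction. Drop the index $k$, mark the index $k+1$ by a prime, and set
$$U=\alpha\big(2\max(\alpha,\beta')-\alpha\big)+2(\beta-\alpha)(\alpha'-\alpha).$$
There are two cases.

- If $\alpha'<\beta'$, the induction hypothesis applies, and
$$\alpha'(2\beta'-\alpha')=\alpha(2\beta'-\alpha)+(\alpha'-\alpha)(2\beta'-\alpha'-\alpha)\le U.$$
- If $\alpha'\ge\beta'$, put $\nu=\min(\alpha',\beta)$. One of $w_k,w_{k+1}$ has loss at most $2\nu$. Also $U\ge\alpha^2+2(\nu-\alpha)^2\ge\frac23\nu^2$, so the square of that loss is at most $6U$.

By convexity, $\max(\alpha,\beta')\le\alpha+(\beta-\alpha)\beta'/\beta$. Hence
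$$\mathbb E_k\,U\le\alpha^2+2\alpha(\beta-\alpha)\Big(\frac1{1+\epsilon}+\epsilon\Big)\le(1+\epsilon^2)\,\alpha(2\beta-\alpha),$$
which proves (4.1).

Let $\mu$ be the smallest loss among $w,w_0,\dots,w_K$. Clearly $\mu\le L(w)$. If $\alpha_0\ge\beta_0$, then $\mu^2\le2\alpha_0L(w)$. Otherwise (4.1) gives $\mathbb E\,\mu^2\le C\alpha_0L(w)$. Applying Corollary 2.3 with $q=3$ to these $K+2$ points yields $w'$. ∎

### 4.2 A well-conditioned pool of rows

For a sampled copy $a$ of row $i$, write
$$u_a=x_i/\|x_i\|,\qquad \xi_a=(y_i-x_i^\top w^*)/\|x_i\| .$$
For a set $T$ of such copies, let $U_T$ be the matrix with rows $u_a^\top$. Put $A_T=U_T^\top U_T$ and $G_T=U_TU_T^\top$. We need a pool that is always well conditioned and rarely contains two outliers.

**Lemma 4.3.** There are an absolute constant $B$ and a random multiset $P$ of rows, chosen without reading $y$, such that always $I\preceq A_P\preceq BI$, and
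$$\mathbb E\sum_{a\in P}\xi_a^2\le C,\qquad\mathbb E\sum_{a\ne b\in P}\xi_a^2\xi_b^2\le C .$$

**Proof.** Choose $j_0\ge1$ with $\sum_{j>j_0}12\cdot2^{-j/4}\le1/4$. Draw $d\,2^J$ rows independently with probabilities $\|x_i\|^2/d$. For large $J>j_0$, this sample $P_J$ satisfies $\|2^{-J}A_{P_J}-I\|\le1/4$ with probability at least $1/2$. Condition on that event. The two sums over $P_J$ then have expectations at most $2\cdot2^J$ and $2\cdot4^J$.

We use the theorem of Kyng, Luh and Song [11] in the following form. Any finite set $T$ of unit vectors admits signs with $\|\sum_{a\in T}\pm u_au_a^\top\|\le4\|A_T\|^{1/2}$.

To pass from $P_j$ to $P_{j-1}$, color the elements independently and uniformly with $\lceil2^{j/4}\rceil$ colors. Choose such signs within each color class, and multiply each class by an independent fair sign. Keep the positive elements. If $2^{-j}A_{P_j}\preceq2I$, then
$$\big\|2^{-(j-1)}A_{P_{j-1}}-2^{-j}A_{P_j}\big\|\le2^{-j}\lceil2^{j/4}\rceil\cdot4\sqrt{2^{j+1}}\le12\cdot2^{-j/4}.$$
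By induction, $P=P_{j_0}$ satisfies $\|2^{-j_0}A_P-I\|\le1/2$. So we may take $B=2^{j_0+1}$.

In each halving, an element survives with probability $1/2$. A pair survives with probability $1/4$ if its colors differ, and at most $1/2$ otherwise, hence at most $\frac14(1+2^{-j/4})$ overall. Since $\prod_j(1+2^{-j/4})$ converges, both moment bounds follow. ∎

### 4.3 Splitting the pool

The pool need not contain a well-conditioned basis, as the simplex shows. It does, however, contain two well-conditioned independent sets whose union is well conditioned on the whole space.

**Lemma 4.4 (splitting lemma).** For every $B\ge1$ there is $\kappa>0$ with the following property. Any finite set $P$ of unit vectors with $I\preceq A_P\preceq BI$ has disjoint subsets $T_1,T_2$ such that
$$G_{T_1}\succeq\kappa I,\qquad G_{T_2}\succeq\kappa I,\qquad A_{T_1\cup T_2}\succeq\kappa I .$$

The proof uses the following form of the argument of Marcus, Spielman and Srivastava [12, Sections 4–5].

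> **Fact.** Let $v_a$ be finitely many independent, finitely supported random vectors. Put $M_a=\mathbb E\,v_av_a^\top$ and $M=\sum_aM_a$. Suppose that $\tau>1$, $xI\succ\tau M$, and $\operatorname{tr}\big(M_a(xI-\tau M)^{-1}\big)\le1-1/\tau$ for all $a$. Then some outcome satisfies $\sum_av_av_a^\top\preceq xI$.

To derive this form, consider the real stable polynomial $f_x(t)=\det(xI+\sum_at_aM_a)$. They prove two things.

1. Some outcome has $\|\sum_a v_av_a^\top\|$ at most the largest root of $x\mapsto\prod_a(1-\partial_a)f_x(t)|_{t=0}$.
2. Suppose $f$ is real stable, is positive at all points coordinatewise at least $t$, and satisfies $\partial_af(t)/f(t)\le1-1/\tau$ for all $a$. Then $(1-\partial_b)f$ has the same three properties at $t+\tau e_b$.

Starting from $t=(-\tau,\dots,-\tau)$, apply the second statement once for each $b$. The polynomial in the first statement is then positive at $x$. The hypotheses persist when $x$ increases, so it is also positive beyond $x$.

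**Lemma 4.5.** For every $B\ge1$ there are $\delta,\zeta\in(0,1)$ with the following property. Let $(u_a)_{a\in P}$ be unit vectors with $G_P\preceq BI$. Let $(g_a)_{a\in P}$ be vectors in another Euclidean space with $\sum_ag_ag_a^\top=I$ and $\|g_a\|^2\le\delta$. Then some $S\subseteq P$ satisfies
$$G_S\succeq\zeta I\qquad\text{and}\qquad\sum_{a\in S}g_ag_a^\top\succeq\zeta I .$$

**Proof.** Choose vectors $z_a$ with Gram matrix $I-G_P/B$, and put $\theta=1/(3B)$. Then $\sum_az_az_a^\top\preceq I$ and $\|z_a\|^2=1-3\theta$. Independently, let $v_a=(z_a,0)$ with probability $\theta$, and $v_a=(0,g_a)$ otherwise.

If $x>\tau(1-\theta)$, then $xI\succ\tau M$, and the traces in the Fact are at most
$$\frac{\theta(1-3\theta)}{x-\tau\theta}+\frac{\delta}{x-\tau(1-\theta)} .$$
At $x=1$ and $\tau=1/(1-\theta)$, the first term equals
$$\theta\,\frac{(1-3\theta)(1-\theta)}{1-2\theta}<\theta=1-1/\tau .$$
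By continuity, we can choose $\tau>1$ and $\tau(1-\theta)<x<1$ so that the first term stays below $1-1/\tau$. Then choose $\delta$ so small that the sum does too. These choices depend only on $B$.

Take the outcome given by the Fact, and let $S$ be the set of indices where $(z_a,0)$ was chosen. Then $I-G_S/B\preceq xI$ and $\sum_{a\notin S}g_ag_a^\top\preceq xI$. So $\zeta=1-x$ works. ∎

**Proof of Lemma 4.4.** Take $\delta,\zeta$ from Lemma 4.5, and put $\eta=\delta/4$. Choose $F\subseteq P$ to maximize the penalized volume
$$\eta^{|F|}\det(A_F+\eta^2I).$$
Let $\Pi$ and $Q$ be the spectral projections of $A_F$ and $G_F$, respectively, onto the eigenvalues at most $\eta^2$. Thus $\Pi$ describes the directions that $F$ nearly misses, and $Q$ describes its near-dependencies.

Write $h_a=u_a^\top(A_F+\eta^2I)^{-1}u_a$. Adding $a\notin F$ does not increase the penalized volume, so $h_a\le1/\eta$. Hence
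$$\|\Pi u_a\|^2\le2\eta^2h_a\le2\eta\qquad(a\notin F).$$
Removing $a\in F$ does not increase it either, so $1-h_a\le\eta$. Hence
$$\|Qe_a\|^2\le2\eta^2\big[(G_F+\eta^2I)^{-1}\big]_{aa}=2(1-h_a)\le2\eta\qquad(a\in F).$$

In $\operatorname{range}\Pi\oplus\operatorname{range}Q$, define $g_a=(\Pi u_a,0)$ for $a\notin F$ and $g_a=(0,Qe_a)$ for $a\in F$. On this space,
$$\sum_ag_ag_a^\top=\Pi(A_P-A_F)\Pi\oplus Q\succeq\tfrac12I .$$
After a linear change of variables making this sum the identity, all squared norms are at most $4\eta=\delta$. Lemma 4.5 therefore gives a set $S$ with
$$G_S\succeq\zeta I,\qquad\Pi A_S\Pi\succeq\tfrac\zeta2\,\Pi,\qquad\sum_{a\in S\cap F}Qe_ae_a^\top Q\succeq\zeta Q .$$

Set $T_1=F\setminus S$ and $T_2=S$. By the last inequality, every $f\in\mathbb R^F$ supported on $T_1$ has $\|Qf\|^2\le(1-\zeta)\|f\|^2$. Thus $f^\top G_Ff\ge\eta^2\zeta\|f\|^2$, which means $G_{T_1}\succeq\eta^2\zeta I$.

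Finally, every $v\in\mathbb R^d$ satisfies
$$\eta\,\|v-\Pi v\|\le\|U_Fv\|,\qquad\sqrt{\zeta/2}\,\|\Pi v\|\le\|U_S\Pi v\|\le\|U_Sv\|+\sqrt B\,\|v-\Pi v\| .$$
Since $F\cup S=T_1\cup T_2$, these inequalities bound $\|v\|$ by $\|U_{T_1\cup T_2}v\|$ times a constant depending only on $B$. ∎

### 4.4 Proof of Theorem 4.1

Let $q=2$ first. Draw the pool of Lemma 4.3, split it by Lemma 4.4, and read only the responses in $T_1\cup T_2$.

For $b=1,2$, let $\mathcal B_b$ be the affine subspace of weight vectors that fit $T_b$ exactly. It has dimension $d-|T_b|$. Let $w_0$ be the least squares solution on the normalized rows of $T_1\cup T_2$. With $Z_b=1+\sum_{a\in T_b}\xi_a^2$, the three inequalities of Lemma 4.4 give
$$\alpha(\mathcal B_b)\le CZ_b,\qquad L(w_0)\le C\max(Z_1,Z_2).$$

Apply Lemma 4.2 to $(\mathcal B_1,w_0)$ to get $w_1$, and then to $(\mathcal B_2,w_1)$ to get $w_2$. In total we have read at most $2d+C\ln^2(2d)$ responses. Conditionally on the pool, we may use the gain of a moment in either application:
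$$\mathbb E\,L(w_2)^2\le CZ_2\,\mathbb E\,L(w_1)\le CZ_2\,L(w_0),$$
$$\mathbb E\,L(w_2)^2\le C\,\mathbb E\,L(w_1)^2\le CZ_1\,L(w_0).$$
The smaller bound is at most $CZ_1Z_2$. Since $T_1$ and $T_2$ are disjoint, Lemma 4.3 gives $\mathbb E\,Z_1Z_2\le C$. This settles $q=2$.

For $q=3$, apply Lemma 4.2 once more, to $(\mathbb R^d,w_2)$.

In general, write $q=\sum_kq_k$ with $q_k\in\{2,3\}$, and run the corresponding learners independently. Their losses $L_k$ satisfy
$$\mathbb E\min_kL_k^q\le\prod_k\mathbb E\,L_k^{q_k}\le C^q .$$
Corollary 2.3 combines their outputs using at most $2q^2$ more responses. ∎

## 5 Conclusions

Each moment of the loss beyond the first costs exactly $d+1$ adaptive responses, or $2d$ non-adaptive ones. Every adaptive threshold forces the factor $d+1$ of [3]. For $p>1$, one more response already makes the factor sublinear in $d$, and $O_p(\log^2d)$ more make it constant.

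Three questions remain open. Does a single response above the adaptive threshold give a factor independent of $d$? What is the best factor at the non-adaptive threshold? Finally, the learners of Section 3 run in polynomial time, while Theorem 4.1 relies on existence arguments. Can its guarantee be attained efficiently?

## References

1. X. Chen and E. Price. Active regression via linear-sample sparsification. COLT, 2019.
2. A. Cohen and M. Dolbeault. Optimal pointwise sampling for $L^2$ approximation. *J. Complexity*, 2022.
3. M. Dereziński and M. K. Warmuth. Reverse iterative volume sampling for linear regression. arXiv:1806.01969.
4. M. Dereziński, M. K. Warmuth and D. Hsu. Unbiased estimators for random design regression. arXiv:1907.03411.
5. M. Dolbeault and M. A. Chkifa. Randomized least-squares with minimal oversampling and interpolation in general spaces. arXiv:2306.07435.
6. E. N. Epperly. Adaptive randomized pivoting and volume sampling. arXiv:2510.02513.
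7. S. M. Ermakov and V. G. Zolotukhin. Polynomial approximations and the Monte-Carlo method. *Theory Probab. Appl.*, 1960.
8. M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.*, 1996.
9. J. B. Hough, M. Krishnapur, Y. Peres and B. Virág. Determinantal processes and independence. *Probab. Surveys*, 2006.
10. D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
11. R. Kyng, K. Luh and Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.*, 2020.
12. A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 2015.
13. C. Musco, C. Musco, D. P. Woodruff and T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. arXiv:2111.04888.
14. A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
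15. S. Nitzan, A. Olevskii and A. Ulanovskii. Exponential frames on unbounded sets. *Proc. Amer. Math. Soc.*, 2016.
16. B. Ravikumar, K. Ganesan and K. B. Lakshmanan. On selecting the largest element in spite of erroneous information. STACS, 1987.
17. K. Rhee, H. Byun and J. Seo. Contact geometry and covariance deficits in volume-sampled least squares. arXiv:2608.26877.
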